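# Small initialization lets gradient descent exploit unknown symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regression when the target is invariant under an unknown closed subgroup $H$ of a compact group $G$. When $H$ is known, the sample complexity is that of the quotient $X/H$. When it is not, existing guarantees search over or test candidate symmetries, and practical methods add an objective that rewards invariance. We prove that gradient descent on the squared loss is enough. The model averages a predictor over $G$ with learned weights, starts from a small initialization, and is stopped on a validation set. For a free action on a finite set, its error is $\widetilde O(|X/H|/n)$ for every subgroup $H$. For an action on a compact manifold with finite generic stabilizers, it attains the minimax Sobolev rate of $X/H$ up to logarithms, for discrete and continuous $H$ alike. The running time is polynomial in the sample size and the number of features. We also show that no estimator linear in the labels, and hence no kernel ridge regression, adapts in this way.

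## 1 Introduction

Symmetry reduces the amount of data needed to learn. Suppose that a group $H$ acts on the input space $X$ and that we observe
$$y_i=f^\star(x_i)+\xi_i,\quad i=1,\dots,n,\qquad f^\star(hx)=f^\star(x)\ \text{ for all }h\in H .$$
A learner who knows $H$ can work on $X/H$. A finite group then multiplies the effective sample size, and a continuous group lowers the effective dimension (Bietti et al., 2021; Tahmasebi & Jegelka, 2023).

Often the learner knows only a larger group $G$ of candidate transformations. One can then search over subgroups (Christie & Aston, 2024). However, a finite group can have $|G|^{\Theta(\log|G|)}$ subgroups, and a Lie group can have a continuum of them. A more practical approach learns how much to average over each transformation (van der Wilk et al., 2018; Benton et al., 2020). Its simplest form has a base predictor $v$ and real weights $u$ on the group:
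$$(u\star v)(x)=\int_G u(g)\,v(g^{-1}x)\,dg,\qquad \mathrm{Loss}(u,v)=\frac1{2n}\sum_{i=1}^n\big(y_i-(u\star v)(x_i)\big)^2. \tag{1}$$
Nothing in this loss rewards invariance, since the model can fit the data with no averaging at all. The cited methods therefore use a marginal likelihood or an explicit regularizer. Networks in the kernel regime also generally fail to learn symmetries from data (Perin & Deny, 2025). Hence the question: ***can gradient descent on the training loss alone obtain the sample complexity of a symmetry that it was never told about?***

We show that ***it can, provided that it starts small and stops early.*** The idea comes from Liu et al. (2026). They prove that small initialization and validation remove the cost of overestimating the rank of a circular-convolution factorization. Model (1) is a convolution factorization over $G$, and invariance under $H$ makes the target low-rank in it. Not knowing $H$ is therefore a way of overestimating a rank.

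Our contributions are the following.

**An oracle inequality.** The error is governed by the dimension spanned by the translates of the target. The bound allows approximate invariance and needs no separation between symmetric and non-symmetric transformations.

**The rate of the quotient.** Under the conditions on the action stated above, gradient descent nearly attains the known-$H$ minimax rate. Linear estimators can be polynomially slower.

**Attainable error.** Validation finds a good iterate in polynomial time, with no knowledge of $H$ or of the smoothness.

### 1.1 Related works

| Work | Symmetry | Method | Guarantee |
|---|---|---|---|
| Tahmasebi & Jegelka (2023) | known | invariant kernel | quotient rate |
| Benton et al. (2020) | unknown | regularized training | no rate |
| Christie & Aston (2024) | unknown, closed subgroup | search over subgroups | quotient rate |
| Soleymani et al. (2026) | unknown, in a finite group | explicit discovery | known-symmetry rate |
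| This paper | unknown, closed subgroup | gradient descent on (1) | quotient rate, up to logarithms |

*Table 1: Guarantees for learning under invariance. The assumptions differ; see Remark 3.*

**Learning with unknown invariances.** The closest results are those of Christie & Aston (2024) and Soleymani et al. (2026). The latter give polynomial-time algorithms for known groups, finite or infinite, and for discovering exact symmetries inside a finite group. Karjol et al. (2026) detect continuous symmetries from Fourier sparsity. Lawrence et al. (2022) show that linear group-convolutional classifiers favor low-rank Fourier coefficients, without a statistical rate. The link between that rank and the span of translates is classical (see Wigderson & Wigderson, 2021). Hoyos et al. (2026) study the tubal algebra over general finite groups.

**Over-parameterization in low-rank recovery.** Small initialization was analyzed for matrices by Li et al. (2018) and Stöger & Soltanolkotabi (2021). Ding et al. (2025) added noise and validation, and Liu et al. (2026) treated tubal tensors. Our potential function is the hyperbolic entropy of Ghai et al. (2020). Wu & Rebeschini (2021) used it for mirror descent in matrix sensing, and Varre et al. (2023) for the singular values of two-layer linear networks. Choosing a stopping time from a decreasing Bregman divergence follows Vaškevičius et al. (2020).

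## 2 Preliminaries

A compact group $G$, with Haar probability measure $dg$, acts on a probability space $(X,\mu)$ and preserves $\mu$. We write $\pi(g)f=f(g^{-1}\,\cdot)$. The $n\ge2$ samples are independent, with $x_i\sim\mu$. We assume $|f^\star|\le1$ and $\mathbb E[e^{t\xi_i}\mid x_i]\le e^{t^2/2}$ for all real $t$.

For functions, $\|\cdot\|$ is the $L^2$ norm, and $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ are the empirical inner product and norm. Unless stated otherwise, $C$ and $\lesssim$ involve absolute constants.

The feature space $F\subset L^2(\mu)$ is a $D$-dimensional space of bounded real functions on which $\pi$ acts continuously. Let $\phi_x\in F$ satisfy $f(x)=\langle f,\phi_x\rangle$ for $f\in F$. The weights lie in
$$\mathcal A=\operatorname{span}\{g\mapsto\langle f',\pi(g)f\rangle: f,f'\in F\}\subset L^2(G),\qquad \dim\mathcal A\le D^2 .$$
Weights orthogonal to $\mathcal A$ have no effect in (1). Let $\iota\in\mathcal A$ satisfy $\langle\iota,a\rangle=a(1_G)$ for $a\in\mathcal A$. Then $\iota\star v=v$, so $\iota$ is the weight that does no averaging.

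**Definition 1 (Orbit rank).** For $f\in F$, let $s(f)=\dim\operatorname{span}\{\pi(g)f:g\in G\}$.

An $H$-invariant function has $s(f)\le[G:H]$. We also use three constants of the feature space, where $a$ ranges over the unit vectors of $\mathcal A$:
$$M=\max\Big\{1,\ \sup_a\mathbb E_x\|a\star\phi_x\|^2\Big\},\qquad M_\infty=\sup_{x,a}\|a\star\phi_x\|^2,\qquad \kappa=\sup_x\|\phi_x\|^2\ge M_\infty .$$
The constant $M$ counts features on $X/G$. For example, let $G$ act freely on a finite set with uniform $\mu$, and let $F$ contain all functions. Then $\phi_x=|X|\mathbf 1_x$, which gives $M=M_\infty=|X/G|$.

## 3 Main results

### 3.1 Gradient descent and restricted isometry

We run gradient descent on $\mathcal A\times F$ with the $L^2$ inner products:
$$u_0=\alpha\iota,\qquad v_0=0,\qquad (u_{t+1},v_{t+1})=(u_t,v_t)-\eta\nabla\mathrm{Loss}(u_t,v_t).$$
Put $f_t=u_t\star v_t$, and let $\bar f_t$ be $f_t$ clipped to $[-1,1]$. Clipping is used only for prediction. Define
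$$L=\log(1/\alpha),\qquad t_{\max}=\lfloor 1/(\eta\alpha)\rfloor,\qquad \mathrm{Err}=\mathbb E\min_{t\le t_{\max}}\|\bar f_t-f^\star\|^2 .$$

Each $f\in F$ defines an operator $T_f:\mathcal A\to F$ by $T_fa=a\star f$. Its Frobenius norm is $\|f\|$ and its rank is $s(f)$ (Lemma 1). We write $|f|_*$ and $|f|_{\rm op}$ for its nuclear and operator norms.

**Definition 2 (RIP).** Let $\|f\|_{[k]}=\max\{\|f\|,|f|_*/\sqrt k\}$. The sample satisfies the $(k,\delta)$-RIP if
$$|\langle f,f'\rangle_n-\langle f,f'\rangle|\le\delta\|f\|_{[k]}\|f'\|_{[k]}\qquad\text{for all }f,f'\in F.$$

This property is not an assumption. Lemma 3 derives it from the sample size.

### 3.2 Theoretical guarantees

**Theorem 1.** There are absolute constants $C_1,C_2,C$ with the following property. Assume that:

1. $\alpha\le(nD)^{-C_1}$ and $\eta\le\alpha^{C_2}$;
2. $f^\circ\in F$ has $s(f^\circ)\le s$, for an integer $1\le s\le D$;
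3. $n\ge C\min\{\kappa L^3,\ M_\infty sL^8\}$.

Then
$$\mathrm{Err}\ \lesssim\ L^2\|f^\circ-f^\star\|^2+L^3\,\frac{Ms}{n}.$$

**Remark 1 (Recovery error).** The algorithm depends on neither $f^\circ$ nor $s$, so the best admissible comparator may be used. Orbit rank is subadditive, so the theorem also covers sums of functions with different unknown symmetries.

We now state two consequences.

**Corollary 1 (Finite groups).** Let $G$ act freely on a finite set $X$ with uniform $\mu$. Let $F$ contain all functions, and take $\alpha=(n|X|)^{-C_1}$ and $\eta=\alpha^{C_2}$. For every subgroup $H$ with $n\ge CL^8|X/H|$,
$$\mathrm{Err}\ \lesssim\ L^2\min_{f\ H\text{-invariant}}\|f-f^\star\|^2+L^3\,\frac{|X/H|}{n}.$$

This applies even when $n\ll|X|$, so that most inputs are never observed.

For the second consequence, let $X$ be a closed connected Riemannian manifold of dimension $d$, with normalized volume $\mu$ and nonnegative Laplacian $\mathcal L$. Let $G$ be a compact Lie group of isometries, equipped with a bi-invariant metric. Let $F_\Lambda$ be spanned by the eigenfunctions of $\mathcal L$ with eigenvalue at most $\Lambda^2$.

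We run the algorithm on $F_\Lambda$ for each $\Lambda\in\{1,2,4,\dots\}$ with $\Lambda\le n$. We use $\alpha=n^{-C'}$, with $C'$ large in terms of $X$, and $\eta=\alpha^{C_2}$. The minimum in $\mathrm{Err}$ now ranges over all these runs.

**Corollary 2 (Nearly minimax error on the quotient).** Suppose that some point of $X$ has a finite stabilizer in $G$. Let $H\le G$ be closed, with $d_H=d-\dim H\ge1$. Suppose that $f^\star$ is $H$-invariant and $\|(I+\mathcal L)^{\beta/2}f^\star\|\le1$ for some $\beta>0$. Assume either that $2\beta>\dim H$ or that all stabilizers are finite. Then, for $n\ge n_0(X,G,H,\beta)$,
$$\mathrm{Err}\ \le\ C_{X,G,\beta}\,\log^3n\,\Big(\frac{\operatorname{vol}(G/H)}{n}\Big)^{\frac{2\beta}{2\beta+d_H}} .$$

Here $d_H$ is the dimension of $X/H$, and the volume of a finite set is its cardinality. The exponent is minimax optimal even when $H$ is known (Tahmasebi & Jegelka, 2023; Christie & Aston, 2024). For finite $H$, the volume factor multiplies the sample size by $|H|$.

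The usual kernel assumption $\beta>d/2$ implies $2\beta>\dim H$. The stabilizer condition holds for all finite groups and for a group acting on itself. It also holds for rotations and permutations of point clouds in $(S^2)^q$ with $q\ge2$.

Linear estimators do not adapt, even when $H$ is known up to conjugacy.

**Theorem 2 (Minimax error of linear estimators).** Let $X=G=SO(q)$ with $q\ge3$. Let $\beta\ge(q-2)/2$, and let the noise be standard Gaussian. Let $\mathcal C$ contain the functions $f$ with $|f|\le1$ and $\|(I+\mathcal L)^{\beta/2}f\|\le1$ that are invariant under the stabilizer of some unit vector. Every estimator of the form $\hat f=\sum_iy_i\varphi_i(\,\cdot\,;x_1,\dots,x_n)$ satisfies
$$\sup_{f^\star\in\mathcal C}\mathbb E\|\hat f-f^\star\|^2\ \ge\ c_{q,\beta}\,n^{-\frac{2\beta}{2\beta+2q-3}} .$$

On the same class, Corollary 2 gives $\widetilde O(n^{-2\beta/(2\beta+q-1)})$.

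**Remark 2 (Comparison with Liu et al., 2026).** We use their principle, but their theorem does not apply here. It needs noise below the smallest nonzero singular value and a sample size quadratic in the rank. Its initialization is also exponentially small in the squared condition number. For a smooth target, $T_{f^\circ}$ can have growing rank and singular values all the way down to the noise level. Theorem 1 has none of these requirements.

**Remark 3 (Comparison with explicit discovery).** Christie & Aston (2024) showed that adaptation is statistically possible. They also cover actions with infinite generic stabilizers, such as rotations of a single sphere, which Corollary 2 does not. Their estimator examines a cover of the set of subgroups, and ours examines no subgroup. Relative to the discovery result of Soleymani et al. (2026), we handle unknown continuous subgroups and approximate invariance, at the price of logarithmic factors. Our term $Ms$ matches the known-$H$ dimension in the settings of the corollaries, but it can be larger for other feature spaces. To our knowledge, no earlier work proves the quotient rate for gradient descent with $H$ unknown.

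### 3.3 Proof sketch

The map $f\mapsto T_f$ turns the algorithm into gradient descent on a matrix factorization $AB^\top$ of full inner dimension. The proof then has three parts.

**I. Progress.** A Bregman divergence $V_t$ from $f^\circ$ to $f_t$ drops by at least $\eta\|f^\circ-f_t\|^2$ per step. This holds while the error exceeds the noise level and $T_{f_t}$ is nearly of rank $k\approx L^2s$.

**II. A bound on the cumulative error.** We also have $V_t\lesssim\sqrt k\,\|f^\circ-f_t\|$. With part I, this gives $\eta\sum_t\|f^\circ-f_t\|\lesssim\sqrt k\log n$.

**III. Rank control.** By part II, the product of the top $k$ singular values of the factors grows by at most $n^{O(k)}$. The $k$-th singular value therefore stays below $\alpha n^{O(1)}$. A small initialization makes this negligible, which is what part I requires.

### 3.4 Early stopping via validation

Draw $n_{\rm val}$ further independent samples. Let $\hat f$ be the clipped iterate with the smallest squared loss on them.

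**Theorem 3.** If there are $J\ge2$ candidate iterates in total, then
$$\mathbb E\|\hat f-f^\star\|^2\le9\,\mathrm{Err}+C\,\frac{\log J}{n_{\rm val}} .$$
With $\eta=\alpha^{C_2}$ and $n_{\rm val}=n$, the estimator $\hat f$ therefore satisfies the bounds of Theorem 1 and both corollaries.

**Remark 4 (Running time).** For $\alpha=(nD)^{-C_1}$ and $\eta=\alpha^{C_2}$ there are $(nD)^{O(1)}$ iterations. The map $a\mapsto\pi(a)=\int a(g)\pi(g)\,dg$ identifies $\mathcal A$ with the matrix algebra spanned by $\pi(G)$. Under it, $\|a\|^2$ is the trace of $Y\mapsto Y\pi(a)\pi(a)^\top$ on that algebra. Given the features and generators of the algebra, each iteration is thus linear algebra of size polynomial in $n$ and $D$.

## 4 Conclusion

An unknown symmetry acts like an overestimated rank in the averaging model (1). Small initialization and early stopping remove its statistical cost up to logarithms. The results are theoretical, and the exponents $C_1,C_2$ are large and unoptimized. Constant step sizes, input distributions that are not $G$-invariant, and actions with infinite generic stabilizers remain open.

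## A Organization of the appendix

Appendix B rewrites the algorithm in matrix form. Appendix C proves Theorem 1 and its corollaries. Appendices D and E prove Theorems 2 and 3. Appendix F contains the probabilistic lemmas.

## B Additional preliminaries

The space $\mathcal A$ is stable under left and right translation. Let $\lambda(g)$ be left translation on it, and define $R_u:\mathcal A\to\mathcal A$ by $R_ua=\int a(g)\lambda(g)u\,dg$. A linear map is *equivariant* if it commutes with the actions of $G$.

**Lemma 1.** The maps $f\mapsto T_f$ and $u\mapsto R_u$ are linear isometries, for the Frobenius norm, onto the equivariant maps $\mathcal A\to F$ and $\mathcal A\to\mathcal A$. Moreover,
$$\operatorname{rank}T_f=s(f),\qquad R_\iota=I,\qquad T_{u\star v}=T_vR_u .$$

*Proof.* Equivariance follows from the invariance of $dg$. The adjoint $T_f^\top$ sends $f'$ to the function $g\mapsto\langle f',\pi(g)f\rangle$, which lies in $\mathcal A$. Hence
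$$T_fT_f^\top=\int\pi(g)f\otimes\pi(g)f\,dg. \tag{2}$$
This operator has trace $\|f\|^2$ and rank $s(f)$.

The function $g\mapsto\langle a,\lambda(g)u\rangle$ is an integral of right translates of $a$, so it lies in $\mathcal A$. The same computation therefore gives $\|R_u\|_F=\|u\|$. Since $\langle a,\lambda(g)\iota\rangle=a(g)$, we have $R_\iota=I$.

An equivariant $T:\mathcal A\to F$ satisfies $Ta=T\int a(g)\lambda(g)\iota\,dg=a\star T\iota$. This proves surjectivity, and the argument for $R$ is the same. Finally, $T_vR_ua=\int a(g)\pi(g)T_vu\,dg=a\star(u\star v)$. ∎

Let $N=D+\dim\mathcal A\le2D^2$, and define the $N\times N$ matrix
$$[f]=\begin{pmatrix}0&T_f\\T_f^\top&0\end{pmatrix}.$$
By Lemma 1, these are exactly the real symmetric matrices that commute with every $\pi(g)\oplus\lambda(g)$ and anticommute with $Q=I\oplus(-I)$. With $\tau=\frac12\operatorname{tr}$,
$$\tau([f][f'])=\langle f,f'\rangle,\qquad \|[f]\|_*=2|f|_*,\qquad \|[f]\|_{\rm op}=|f|_{\rm op},\qquad \operatorname{rank}[f]=2s(f).$$

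Put $A_t=T_{v_t}$, $B_t=R_{u_t}^\top$ and $r_t=\frac1n\sum_i(y_i-f_t(x_i))\phi_{x_i}$. Then $T_{f_t}=A_tB_t^\top$, and the differential of the loss is $-\langle T_{r_t},d(AB^\top)\rangle$. The maps $T_{r_t}B_t$ and $T_{r_t}^\top A_t$ are equivariant, so they are the negative gradients. Thus
$$W_{t+1}=(I+\eta[r_t])W_t,\qquad W_t=\begin{pmatrix}A_t\\B_t\end{pmatrix},\qquad W_0=\begin{pmatrix}0\\\alpha I\end{pmatrix}. \tag{3}$$

## C Proof of Theorem 1

Set
$$h_t=f^\circ-f_t,\qquad b=f^\star-f^\circ,\qquad z=\frac1n\sum_i\xi_i\phi_{x_i},\qquad k=\lceil L^2s\rceil .$$
For every $p\in F$,
$$\langle r_t,p\rangle=\langle h_t,p\rangle_n+\langle b,p\rangle_n+\langle z,p\rangle. \tag{4}$$

### C.1 Analysis of the trajectory

The following statement is deterministic.

**Lemma 2.** Assume conditions 1 and 2 of Theorem 1. Assume also that $\|f^\circ\|\le2$ and that the $(k,\frac1{200L})$-RIP holds. Then some $t\le t_{\max}$ satisfies
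$$\|h_t\|\le\varepsilon:=200\big(L\|b\|_n+\sqrt k\,|z|_{\rm op}\big)+1/n .$$

### C.2 Proof of Theorem 1

The squared error of a clipped iterate is at most 4. If $\|f^\circ\|>2$, then $\|b\|>1$ and the claim is immediate.

Otherwise, Lemmas 3 and 4 give the RIP and $|z|_{\rm op}^2\lesssim ML/n$ with probability at least $1-1/n$. On this event, Lemma 2 provides an iterate with $\|\bar f_t-f^\star\|\le\varepsilon+\|b\|$, where
$$\varepsilon^2\lesssim L^2\|b\|_n^2+L^3Ms/n .$$
Take expectations and use $\mathbb E\|b\|_n^2=\|b\|^2$. The complementary event contributes at most $4/n$. ∎

### C.3 Proof of Corollaries 1 and 2

For Corollary 1, take $f^\circ$ to be the nearest $H$-invariant function and $s=[G:H]$. Then $Ms=M_\infty s=|X/H|$.

For Corollary 2, constants may depend on $X$, $G$ and $\beta$. Let $f^\circ$ be the projection of $f^\star$ onto $F_\Lambda$. It is $H$-invariant, and $\|f^\circ-f^\star\|\le\Lambda^{-\beta}$.

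**Orbit rank.** Let $(\zeta_j)$ be an orthonormal basis of the Lie algebra, and let $\Omega=-\sum_jd\pi(\zeta_j)^2$ on $F_\Lambda$. Then
$$\langle f,\Omega f\rangle=\sum_j\|d\pi(\zeta_j)f\|^2\le C\|\nabla f\|^2\le C\Lambda^2\|f\|^2 .$$
The Laplacian of $G$ sends $\langle f',\pi(\cdot)f\rangle$ to $\langle f',\pi(\cdot)\Omega f\rangle$. So $\mathcal A$ is spanned by eigenfunctions with eigenvalue at most $C\Lambda^2$.

The range of $T_{f^\circ}^\top$ consists of right-$H$-invariant elements of $\mathcal A$. These are functions on $G/H$ with the same spectral bound. Weyl's law on $G/H$ gives, for $\Lambda\ge\Lambda_0(H)$,
$$s:=\max\{1,s(f^\circ)\}\le C\operatorname{vol}(G/H)\,\Lambda^{\dim G-\dim H}.$$

**The feature constants.** Let $P\ge0$ be the heat kernel of $X$ at time $\Lambda^{-2}$. It satisfies the standard bound
$$P(x,x')\le C\Lambda^d\exp\big(-c\Lambda^2\operatorname{dist}(x,x')^2\big).$$
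By the eigenfunction expansion, the kernel $eP(x,x')-\langle\phi_x,\phi_{x'}\rangle$ is positive semidefinite. Hence $D\le\kappa\le C\Lambda^d$.

We have $\pi(g)\phi_x=\phi_{gx}$. Using $|a(g)a(g')|\le\frac12(a(g)^2+a(g')^2)$ and the invariance of $P$,
$$\|a\star\phi_x\|^2\le e\iint a(g)a(g')P(gx,g'x)\,dg\,dg'\le e\|a\|^2\int P(gx,x)\,dg. \tag{5}$$
The average over $x$ of the last integral is the heat trace on $G$-invariant functions. The number of $G$-invariant eigenvalues below $R^2$ is $O(R^{\dim X/G})$ for $R\ge1$ (Brüning & Heintze, 1979). Here $\dim X/G=d-\dim G$, so $M\le C\Lambda^{d-\dim G}$.

Suppose now that all stabilizers are finite. Then the orbit maps are immersions. By compactness, $\operatorname{dist}(gx,g'x)\ge c\operatorname{dist}(g,g')$ for all $x$ and all sufficiently close $g,g'$. Covering $G$ by finitely many small balls shows that $\{g:\operatorname{dist}(gx,x)\le R\}$ has measure at most $CR^{\dim G}$. Inequality (5) then gives $M_\infty\le C\Lambda^{d-\dim G}$.

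**Choice of $\Lambda$.** Take a dyadic $\Lambda\asymp(n/\operatorname{vol}(G/H))^{1/(2\beta+d_H)}$, which is at most $n$ for large $n$. If $2\beta>\dim H$, then $\kappa L^3=o(n)$. If all stabilizers are finite, then $M_\infty sL^8=o(n)$. In either case Theorem 1 gives
$$\mathrm{Err}\le CL^3\big(\Lambda^{-2\beta}+\operatorname{vol}(G/H)\Lambda^{d_H}/n\big),$$
which is the claim. ∎

### C.4 Proof of Lemma 2

Let $\gamma=\alpha^2/2$, and define
$$\theta(x)=\operatorname{arsinh}(x/\gamma),\qquad \chi(x)=\sqrt{x^2+\gamma^2},\qquad \psi(x)=x\theta(x)-\chi(x).$$
Then $\psi'=\theta$, the function $\psi$ is convex, and $|\theta(x)|\le4L$ for $|x|\le2/\alpha$. With $Z^\circ=[f^\circ]$, consider the Bregman divergence
$$\begin{aligned}V(Z)&=\tau\big(\psi(Z^\circ)-\psi(Z)-\theta(Z)(Z^\circ-Z)\big)\\&=\tau\big(Z^\circ(\theta(Z^\circ)-\theta(Z))\big)+\tau\big(\chi(Z)-\chi(Z^\circ)\big)\ \ge\ 0.\end{aligned} \tag{6}$$
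Write $Z_t=[f_t]$ and $V_t=V(Z_t)$.

Suppose for contradiction that $\|h_t\|>\varepsilon$ for all $t\le t_{\max}$. We prove by induction on $t\le t_{\max}$ that:

- (a) $|f_j|_*\le1/\alpha$ for $j\le t$;
- (b) $|h_j|_*\le2\sqrt k\,\|h_j\|$ for $j\le t$;
- (c) $V_{j+1}\le V_j-\eta\|h_j\|^2$ for $j<t$.

These hold at $t=0$, because $f_0=0$ and $s(h_0)\le s$. Assume that they hold at some $t<t_{\max}$.

**Step 1: size of the potential.** We claim that
$$V_j\le18\sqrt k\,\|h_j\|\qquad(j\le t). \tag{7}$$
The second term of (6) is at most $|h_j|_*\le2\sqrt k\|h_j\|$, because $\chi$ is convex and $|\chi'|\le1$.

For the first term we use the scalar inequality
$$x^\circ\big(\theta(x^\circ)-\theta(x)\big)\le16L\,|x-x^\circ|\qquad(|x|,|x^\circ|\le2/\alpha).$$
To check it, assume by symmetry that $x^\circ>0$. If $x\ge x^\circ/2$, then $\theta'\le2/x^\circ$ between the two points. Otherwise $x^\circ\le2|x-x^\circ|$, and the values of $\theta$ differ by at most $8L$.

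Let $e_i$ be orthonormal eigenvectors of $Z^\circ$ for its at most $2s$ nonzero eigenvalues $x_i^\circ$. Integrate the scalar inequality against the spectral measure of $Z_j$ at $e_i$. By Cauchy–Schwarz, the first term of (6) is at most
$$8L\sum_i\|(Z_j-x_i^\circ)e_i\|=8L\sum_i\|[h_j]e_i\|\le16L\sqrt s\,\|h_j\| .$$
This proves (7).

**Step 2: size of the gradient.** Let $j\le t$. The RIP gives $\|p\|_n\le2\|p\|_{[k]}$ for every $p\in F$, and (b) gives $\|h_j\|_{[k]}\le2\|h_j\|$. So (4) implies
$$|\langle r_j,p\rangle|\le\big(8\|h_j\|+2\|b\|_n+\sqrt k\,|z|_{\rm op}\big)\|p\|_{[k]}\le9\|h_j\|\,\|p\|_{[k]} .$$

Let $Y$ be the sum of the unit singular dyads of $T_{r_j}$ for its top $k$ singular values, or for all of them if there are fewer. The average $\int\pi(g)Y\lambda(g)^{-1}dg$ is equivariant, so it equals some $T_p$. Averaging preserves the inner product with $T_{r_j}$. It increases neither the Frobenius nor the nuclear norm, so $\|p\|_{[k]}\le\sqrt k$. Therefore
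$$\sum_{i\le k}\sigma_i(T_{r_j})\le9\sqrt k\,\|h_j\|. \tag{8}$$

**Step 3: the update of $Z_t$.** Let $O_*(x)$ denote a quantity of norm at most $\alpha^{-C}x$, where $C$ is absolute and does not depend on $C_2$. We have $N,k\le1/\alpha$. By (a) and (8), $r_j=O_*(1)$ for $j\le t$.

Define the imbalance $E_j=B_j^\top B_j-A_j^\top A_j-\alpha^2I$, so that $E_0=0$. If $\|E_j\|_{\rm op}\le\gamma$, then $(A_jA_j^\top)^2\preceq T_{f_j}T_{f_j}^\top$, and hence $A_j,B_j=O_*(1)$. In that case (3) gives
$$E_{j+1}-E_j=\eta^2\big(A_j^\top T_{r_j}T_{r_j}^\top A_j-B_j^\top T_{r_j}^\top T_{r_j}B_j\big)=O_*(\eta^2).$$
Since $\eta j\le1/\alpha$, induction on $j$ gives $E_j=O_*(\eta)$ and $\|E_j\|_{\rm op}\le\gamma$ for all $j\le t$, once $C_2$ is large.

Let $S=\chi(Z_t)$ and $\hat S=(A_tA_t^\top+\gamma I)\oplus(B_tB_t^\top-\gamma I)$. The matrix $B_t$ is square and $B_t^\top B_t\succeq\gamma I$, so $\hat S\succeq0$. Expanding the squares gives
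$$\hat S^2-S^2=(-A_tE_tA_t^\top)\oplus(B_tE_tB_t^\top)=O_*(\eta).$$
Since $\hat S(\hat S-S)+(\hat S-S)S=\hat S^2-S^2$ and $S\succeq\gamma I$, it follows that $\hat S-S=O_*(\eta)$. With $\Gamma=[r_t]$, equation (3) now yields
$$Z_{t+1}-Z_t=\eta(\Gamma\hat S+\hat S\Gamma)+O_*(\eta^2)=\eta(\Gamma S+S\Gamma)+O_*(\eta^2). \tag{9}$$

**Step 4: the update of the potential.** Work in an orthonormal eigenbasis of $Z_t$, and write its eigenvalues as $\gamma\sinh\theta_i$. Then $S$ has eigenvalues $\gamma\cosh\theta_i$. The derivative of a matrix function multiplies entries by divided differences. So the derivative of $\theta$ at $Z_t$ in the direction $\Gamma S+S\Gamma$ has entries
$$\Gamma_{il}\,\frac{(\cosh\theta_i+\cosh\theta_l)(\theta_i-\theta_l)}{\sinh\theta_i-\sinh\theta_l}=\Gamma_{il}\,w(\theta_i-\theta_l),$$
where $w(x)=x\coth(x/2)$ and $w(0)=2$.

Let $\Delta=[h_t]$, and let $\Delta^w$ have entries $w(\theta_i-\theta_l)\Delta_{il}$. The derivative of $V$ at $Z_t$ in a direction $Y$ is $-\tau(\Delta\,D\theta(Z_t)[Y])$. The first two derivatives of $V$ are $O_*(1)$ everywhere, because the first two divided differences of $\theta$ and $\chi$ are at most $\gamma^{-2}$ in absolute value. By (9),
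$$V_{t+1}=V_t-\eta\,\tau(\Gamma\Delta^w)+O_*(\eta^2). \tag{10}$$

The function $w$ is even and at least 2. It is 1-Lipschitz, since $w'(x)=(\sinh x-x)/(\cosh x-1)$. On $[-8L,8L]$ it therefore has a Fourier series
$$w(x)=\sum_{m\in\mathbb Z}\hat w_me^{\mathrm i\pi mx/(8L)},\qquad \hat w_m=\hat w_{-m}\in\mathbb R,\qquad \sum_m\hat w_m=2 .$$
Parseval's identity for $w'$ and Cauchy–Schwarz give $\sum_{m\ne0}|\hat w_m|\le5L$. With the unitaries $U_m=\exp(\mathrm i\pi m\,\theta(Z_t)/(8L))$,
$$\Delta^w=2\Delta+\sum_{m\ne0}\hat w_m\big(U_m\Delta U_m^*-\Delta\big). \tag{11}$$
The matrix $\Delta^w$ is real and symmetric, and by (11) it commutes with the group. It anticommutes with $Q$, because $QU_mQ=U_{-m}$ and $Q\Delta Q=-\Delta$. Hence $\Delta^w=[p]$ for some $p\in F$.

Each $U_m$ commutes with $Z_t$, so each bracket in (11) equals $U_mZ^\circ U_m^*-Z^\circ$. It therefore has rank at most $4s$, and its Frobenius norm is at most $2\|\Delta\|_F$. Together with (b), this gives
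$$\|p\|\le(2+10L)\|h_t\|,\qquad |p|_*\le19\sqrt k\,\|h_t\|,\qquad \|p\|_{[k]}\le20L\|h_t\| .$$
Also $\langle h_t,p\rangle\ge2\|h_t\|^2$, because $w\ge2$. By (4), the RIP and $\|h_t\|>\varepsilon$,
$$\tau(\Gamma\Delta^w)=\langle r_t,p\rangle\ge2\|h_t\|^2-\tfrac15\|h_t\|^2-\big(40L\|b\|_n+19\sqrt k\,|z|_{\rm op}\big)\|h_t\|\ge\tfrac85\|h_t\|^2 .$$
Since $\|h_t\|>1/n\ge\alpha$, the remainder in (10) is at most $\frac35\eta\|h_t\|^2$ when $C_2$ is large. This proves (c) for $j=t$.

**Step 5: boundedness.** By (9), $\|Z_{t+1}\|_{\rm op}\le2/\alpha$. Formula (6) then gives
$$|f_{t+1}|_*\le V_{t+1}+(8L+1)|f^\circ|_*+N\gamma .$$
We have $V_{t+1}\le V_0\le36\sqrt k$ and $|f^\circ|_*\le2\sqrt s$. So $|f_{t+1}|_*\le CL\sqrt D\le1/\alpha$, which proves (a).

**Step 6: the rank stays small.** Put $K=18\sqrt k$. By (7), $V_j+K\varepsilon\le2K\|h_j\|$ for $j\le t$. Combining this with (c),
$$\eta\|h_j\|\le\frac{V_j-V_{j+1}}{\|h_j\|}\le2K\,\frac{V_j-V_{j+1}}{V_j+K\varepsilon}\le2K\log\frac{V_j+K\varepsilon}{V_{j+1}+K\varepsilon}.$$
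Sum over $j$, using $V_0\le2K$, $V_{t+1}\ge0$ and $\varepsilon\ge1/n$:
$$\eta\sum_{j\le t}\|h_j\|\le36\sqrt k\,\log(1+2n). \tag{12}$$

Horn's inequality states that $\prod_{i\le k}\sigma_i(YY')\le\prod_{i\le k}\sigma_i(Y)\sigma_i(Y')$. Singular values beyond the dimension are taken to be zero. Apply it to (3), using $\sigma_i(I+\eta[r_j])\le1+\eta\sigma_i([r_j])$. By (8) and (12),
$$\sigma_k(W_{t+1})\le\alpha\exp\Big(\frac\eta k\sum_{j\le t}\sum_{i\le k}\sigma_i([r_j])\Big)\le\alpha\exp\Big(\frac{18\eta}{\sqrt k}\sum_{j\le t}\|h_j\|\Big)\le\alpha(1+2n)^{648}.$$
For large $C_1$ this is at most $\sqrt\alpha$.

The matrix $T_{f_{t+1}}$ is a block of $W_{t+1}W_{t+1}^\top$, so $\sigma_k(T_{f_{t+1}})\le\alpha$. Weyl's inequality then gives $\sigma_{k+s}(T_{h_{t+1}})\le\alpha$. Hence
$$|h_{t+1}|_*\le\sqrt{2k}\,\|h_{t+1}\|+D\alpha\le2\sqrt k\,\|h_{t+1}\|,$$
because $\|h_{t+1}\|>1/n\ge2D\alpha$. This proves (b) and completes the induction.

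Finally, (12) at $t=t_{\max}-1$ gives $\eta t_{\max}\le36n\sqrt k\log(1+2n)$. For large $C_1$, this contradicts $\eta t_{\max}\ge1/(2\alpha)$. ∎

## D Proof of Theorem 2

Let $N_\ell\asymp(1+\ell)^{q-2}$ be the dimension of the spherical harmonics of degree $\ell$ on $S^{q-1}$. Let $P_\ell$ be the Gegenbauer polynomial normalized by $P_\ell(1)=1$.

The matrix coefficients of this representation form a space of dimension $N_\ell^2$, which is irreducible under two-sided translations. The Laplacian acts on it by a scalar of order $\ell^2$. Let $F_0$ be the sum of these spaces over $\ell\le\Lambda$. Its dimension is $D_0\asymp\Lambda^{2q-3}$.

Draw $\ell\le\Lambda$ with probability $N_\ell^2/D_0$, and draw independent uniform unit vectors $\omega,\omega'$. Set
$$f(g)=a\sqrt{N_\ell}\,P_\ell(\langle\omega,g\omega'\rangle),\qquad a=c\Lambda^{-\beta}.$$
Then $\|f\|=a$ and $|f|\le a\sqrt{N_\ell}$, and $f$ is invariant under the stabilizer of $\omega$. So $f\in\mathcal C$ for small $c=c(q,\beta)$. By Schur's lemma, $\mathbb E\,f\otimes f=(a^2/D_0)I$ on $F_0$.

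The risk of a linear estimator is a quadratic form in $f$ plus a constant. Its average is thus unchanged if we replace this prior by the Gaussian prior with the same second moment. That average is at least the Gaussian Bayes risk. By Jensen's inequality and $\mathbb E\,\phi_x\otimes\phi_x=I$ on $F_0$, the Bayes risk satisfies
$$\mathbb E\operatorname{tr}\Big(\frac{D_0}{a^2}I+\sum_i\phi_{x_i}\otimes\phi_{x_i}\Big)^{-1}\ge\frac{D_0}{D_0/a^2+n}\ge\frac12\min\Big\{a^2,\frac{D_0}n\Big\}.$$
Take $\Lambda=\lceil n^{1/(2\beta+2q-3)}\rceil$. ∎

## E Proof of Theorem 3

Condition on the training data. Let $d_1,\dots,d_J$ be the differences between the candidates and $f^\star$, so that $|d_j|\le2$. Validation minimizes $\|d_j\|_{\rm val}^2-2\langle\xi,d_j\rangle_{\rm val}$.

Apply the sub-Gaussian tail bound and Bernstein's inequality. With probability at least $1-4Je^{-x}$, every $j$ satisfies
$$2|\langle\xi,d_j\rangle_{\rm val}|\le\tfrac12\|d_j\|_{\rm val}^2+\frac{4x}{n_{\rm val}},\qquad \big|\|d_j\|_{\rm val}^2-\|d_j\|^2\big|\le\tfrac12\|d_j\|^2+\frac{Cx}{n_{\rm val}} .$$
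On this event, $\|\hat f-f^\star\|^2\le9\min_j\|d_j\|^2+Cx/n_{\rm val}$. Integrate over $x$, and then over the training data. ∎

## F Technical lemmas

**Lemma 3.** Under the conditions of Theorem 1, the $(k,\frac1{200L})$-RIP holds with probability at least $1-\frac1{2n}$.

*Proof.* Suppose first that $n\ge C\kappa L^3$. The matrix Chernoff inequality (Tropp, 2012) gives $\|\frac1n\sum_i\phi_{x_i}\otimes\phi_{x_i}-I\|_{\rm op}\le\frac1{200L}$ with the stated probability. This implies the RIP.

Now suppose that $n\ge CM_\infty sL^8$. We follow Rudelson & Vershynin (2008) and Y.-K. Liu (2011), with a mistake-bound covering argument as in Zhang (2002). Let
$$\mathcal K=\{f\in F:\|f\|_{[k]}\le1\},\qquad \Upsilon=\sup_{f\in\mathcal K}\big|\|f\|_n^2-\|f\|^2\big|,\qquad R=\sqrt{kM_\infty}.$$
Since $f(x)=\langle T_f,T_{\phi_x}\rangle$, every $f\in\mathcal K$ has $|f|\le R$. By polarization, it suffices to prove $\Upsilon\le\frac1{400L}$.

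*Covering.* Put $S_i=[\phi_{x_i}]/\sqrt{M_\infty}$, so that $\|S_i\|_{\rm op}\le1$ and $\operatorname{tr}S_i=0$. Given $f\in\mathcal K$, take the positive part of $[f]/\sqrt k$ and add a nonnegative multiple of $I$ to make its trace one. The resulting matrix $\rho\succeq0$ satisfies $\operatorname{tr}(\rho S_i)=f(x_i)/R$.

The function $\Phi(Y)=\log\operatorname{tr}e^Y-\operatorname{tr}(\rho Y)$ is nonnegative, and $\Phi(0)=\log N$. Its gradient is $\rho_Y-\rho$, where $\rho_Y=e^Y/\operatorname{tr}e^Y$. Its second derivative along each $S_i$ is at most 1.

Fix $\nu\in(0,1]$ and start at $Y=0$. While some $i$ has $|\operatorname{tr}((\rho_Y-\rho)S_i)|>\nu$, add $\pm\nu S_i$ to $Y$ in the descent direction. Each step lowers $\Phi$ by at least $\nu^2/2$, so there are at most $2\nu^{-2}\log N$ steps. The final $Y$ is determined by the list of signed indices. Hence $\mathcal K$ has a $\nu R$-cover, in the maximum norm on the sample, of log-cardinality at most $CL^2/\nu^2$.

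*Chaining.* For $f,f'\in\mathcal K$,
$$\|f^2-f'^2\|_n\le2\sqrt{1+\Upsilon}\,\max_i|f(x_i)-f'(x_i)| .$$
Symmetrization and Dudley's integral, truncated at $\nu=n^{-1/2}$, give
$$\mathbb E\Upsilon\lesssim a_0\sqrt{1+\mathbb E\Upsilon},\qquad a_0=RL^2/\sqrt n .$$
The sample size makes $a_0$ at most an arbitrarily small constant times $1/L$. So $\mathbb E\Upsilon\lesssim a_0$.

The functions $f^2$ are bounded by $R^2$ and have variance at most $R^2$. Talagrand's inequality therefore gives
$$\Upsilon\lesssim a_0+R\sqrt{L/n}+R^2L/n\lesssim a_0$$
with the stated probability. ∎

**Lemma 4.** Under the conditions of Theorem 1, $|z|_{\rm op}^2\lesssim ML/n$ with probability at least $1-\frac1{2n}$.

*Proof.* Since $\mathbb E\,\phi_x\otimes\phi_x=I$, equation (2) gives $\mathbb E\,T_{\phi_x}T_{\phi_x}^\top=I$. By the definition of $M$, we have $\mathbb E\,T_{\phi_x}^\top T_{\phi_x}\preceq MI$. Thus $\mathbb E[\phi_x]^2\preceq MI$, and also $[\phi_x]^2\preceq M_\infty I$.

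Either alternative in condition 3 implies $M_\infty L\le n$. By the matrix Chernoff inequality,
$$\Big\|\sum_i[\phi_{x_i}]^2\Big\|_{\rm op}\lesssim nM+M_\infty L\lesssim nM$$
with probability at least $1-\frac1{4n}$.

Conditionally on the inputs, $\mathbb E\,e^{t\xi_i[\phi_{x_i}]}\preceq e^{t^2[\phi_{x_i}]^2/2}$. The matrix Laplace transform bound (Tropp, 2012) then gives
$$n^2|z|_{\rm op}^2=\Big\|\sum_i\xi_i[\phi_{x_i}]\Big\|_{\rm op}^2\lesssim nM\log(nN)\lesssim nML,$$
with a further failure probability of at most $\frac1{4n}$. ∎
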